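# Uniform Crossover Under Strong Selection: An Exact Criterion for Staying Near Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juels's equilibrium genetic algorithm (EGA) replaces the population of a genetic algorithm (GA) by a product distribution. We determine when the population of the GA is itself forced to have nearly this form. We treat infinite populations on $\{0,1\}^n$, with every child produced by uniform crossover and with bounded selection weights, and we give an explicit criterion on the strength of selection.

When the criterion holds, two bounds apply for every fitness function, from every initial population, at all times after $O(\log n)$ generations. The squared covariances of all pairs of bits sum to $O(1)$. The bits with frequencies bounded away from 0 and 1 are jointly within $O(1)$ Rényi divergence of independence. When the criterion fails, selection of the same strength can keep these quantities at $\Omega(n^2)$ and $\Omega(n)$ forever, in the absence of mutation.

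Tournament selection meets the criterion exactly for tournament sizes up to three. For larger sizes and large $n$, a fixed fitness function and a suitable initial population give a counterexample. For sizes two and three, the covariance bound extends to polynomial populations.

**Key words:** genetic algorithm, linkage equilibrium, uniform crossover, tournament selection

## 1 Introduction

Selection creates correlations among bits, and crossover destroys them. Theories of the GA differ on which effect prevails. In the building-block view [5], the population stores many fit combinations of bits. The EGA of Juels [8] assumes instead that the bits are independent in every generation, as do related algorithms [6, 12].

Juels left open how well this assumption describes a conventional GA [8, §§5–6]. His example was the function $MAX_{0s1s}$, the larger of the number of ones and the number of zeroes. On it a GA might reach the population $\{000,000,111,111\}$, which resembles no product distribution. He asked whether GAs really maintain such structure.

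Without selection the matter is well understood. Geiringer [4] proved that repeated crossover makes the bits independent. Rabani, Rabinovich and Sinclair [16] showed that uniform crossover does so in $O(\log n)$ generations, and finer results appear in [1, 2].

With selection, the classical theory is that of quasi-linkage equilibrium, due to Kimura [9] and Nagylaki [13]. It fixes the number of bits and requires selection to be weak. Turelli and Barton [17] and Neher and Shraiman [14] studied strong selection on particular classes of fitness functions, using approximations and numerical work. The selection in a GA is strong: a tournament can reweight the population by a constant factor in every generation. The dynamics of selection and recombination can even be chaotic, as Weissman [18] shows in a continuous-time model. We know of no published bound under strong selection that is uniform in the fitness function, the string length and time.

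In this paper we answer Juels's question for uniform crossover. Let $\Psi(a)$ bound the share of parenthood that selection can give to a fraction $a$ of the population. The answer depends on whether there are numbers $0<b\le a$ with

$$\Psi(b)\ge\sqrt b\qquad\text{and}\qquad \Psi(a+b)\ge\sqrt a+\sqrt b. \tag{1}$$

If there are none, an infinite population stays close to a product distribution, whatever the fitness function (Theorem 4). In particular, the bits with frequencies in $[\delta,1-\delta]$ hold only $O_\delta(1)$ bits of information beyond their individual frequencies, however large $n$ is. If there are such numbers, selection within the bound $\Psi$ can maintain two complementary strings forever (Theorem 11). The standard schemes behave as follows.

| Selection | Near equilibrium for every fitness function | Can stay split on a fixed function (large $n$, no mutation) |
|---|---|---|
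| $k$-ary tournament | $k\le 3$ | $k\ge4$ |
| Truncation to the best fraction $\tau$ | $\tau>1/2$ | $\tau<1/2$ |
| Roulette wheel | $f_{\max}/f_{\min}<3+2\sqrt2$ | not treated |

On $MAX_{0s1s}$ itself, the infinite-population GA with $k\ge5$ and no mutation passes from the uniform distribution to a split population of the kind Juels described. With $k\le3$ this happens on no fitness function.

Our results concern the structure of the population. We compare it with the product distribution having the same bit frequencies. We do not claim that these frequencies follow the trajectory of the EGA.

Section 2 sets up the model and evaluates criterion (1). Section 3 proves the upper bounds and section 4 the converse. Section 5 treats finite populations, and section 6 lists open problems.

## 2 Infinite populations and selection pressure

### 2.1 Equilibrium populations

A *population* is a probability distribution $\pi$ on $\{0,1\}^n$, where $n\ge2$. Let $p=E_\pi x$ be its vector of bit frequencies. The product distribution $\mu$ with these frequencies is its *equilibrium population*. We write $|v|$ for the Euclidean norm of a vector $v$, and $v^S=\prod_{i\in S}v_i$ for a set $S$ of positions. Put

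$$D(S)=E_\pi\,(x-p)^S .$$

When $|S|=2$ this is the covariance of two bits.

For a set $I$ of positions, let $\pi_I$ and $\mu_I$ be the marginals on $I$. Their Rényi divergence of order two is

$$R(\pi_I\|\mu_I)=\ln\sum_x\frac{\pi_I(x)^2}{\mu_I(x)} .$$

It is at least the relative entropy $KL(\pi_I\|\mu_I)$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies $\pi_I(\mathcal E)^2\le e^{R}\mu_I(\mathcal E)$. So when $R=O(1)$, anything that $\pi_I$ samples with constant probability, $\mu_I$ does too.

One generation takes $\pi_t$ to $\pi_{t+1}$ as follows.

1. Selection assigns weights $w_t(x)\ge0$ with $E_{\pi_t}w_t=1$. Two parents $y,z$ are drawn independently from $w_t\pi_t$.
2. Each bit of the child is copied from $y$ or $z$ according to an independent fair coin.
3. Each bit is flipped independently with probability $m_t\in[0,\frac12]$.

Put $\gamma_t=1-2m_t$. Given the parents, the bits of the child are independent, with mean vector $m_t\vec1+\gamma_t(y+z)/2$.

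### 2.2 Selection in an infinite population

A *pressure function* is a concave nondecreasing $\Psi:[0,1]\to[0,1]$ with $\Psi(0)=0$, $\Psi(1)=1$ and $K:=\Psi'(0)<\infty$. Thus $a\le\Psi(a)\le Ka$. We set $\Psi(a)=1$ for $a>1$.

A weight $w$ is *admissible* for $\pi$ if

$$E_\pi[wg]\le\Psi(E_\pi g)\qquad\text{for all } g:\{0,1\}^n\to[0,1]. \tag{2}$$

This forces $w\le K$ on the support of $\pi$. A *$\Psi$-run* is a sequence of generations in which every weight is admissible. Subject to (2), the weights may depend in any way on time and on the population.

*Rank selection* with pressure $\Psi$ lays the population along $[0,1]$ in order of decreasing fitness, gives position $u$ the weight $\Psi'(u)$, and averages the weights over each class of tied strings. It is admissible because $\Psi'$ is nonincreasing.

- A $k$-ary tournament is rank selection with $\Psi(a)=1-(1-a)^k$. Any rule for choosing one of $k$ independent samples obeys (2) with this $\Psi$, so noisy, changing and shared fitness are all covered.
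- Truncation is rank selection with $\Psi(a)=\min(a/\tau,1)$.
- Roulette-wheel selection with fitness values in $[1,r]$ obeys (2) with $\Psi(a)=ra/(1+(r-1)a)$. Indeed, if $Eg=a$, then $E[fg]\le ra$ and $E[f(1-g)]\ge1-a$.

### 2.3 Which pressure functions split?

We say that $\Psi$ *splits* if (1) holds for some $0<b\le a$. It *splits strictly* if both inequalities can be made strict.

To see where (1) comes from, consider two distant strings with masses $a$ and $b$. Crossover reproduces one of them essentially only when both parents are copies of it. To hold their ground, they therefore need shares $\sqrt a$ and $\sqrt b$ of the parents.

**Claim 1** *Let $0<b'\le b\le a$ and $a'=(\sqrt a+\sqrt b-\sqrt{b'})^2$. Then $a'\ge a$ and $a'+b'\ge a+b$. Consequently, if $\Psi$ splits, then (1) holds with $b$ equal to the least positive root of $\Psi(b)=\sqrt b$.*

**Proof.** Moving two numbers apart while fixing their sum increases the sum of their squares. Since $\Psi(b')\le Kb'<\sqrt{b'}$ for small $b'>0$, the least positive root exists and is at most the $b$ in (1). Take $b'$ to be this root. $\square$

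**Claim 2** *If $\int_0^1\Psi'^2<2$, then $\Psi$ does not split. Tournaments do not split for $k\le3$ and split strictly for $k\ge4$. Truncation does not split for $\tau>\frac12$ and splits strictly for $\tau<\frac12$. The roulette-wheel pressure function does not split for $r<3+2\sqrt2$.*

**Proof.** Suppose that $\Psi$ splits, with $\Psi(b)=\sqrt b$. Cauchy–Schwarz on $[0,b]$ and on $[b,a+b]$ gives

$$\int_0^1\Psi'^2\ge\frac{\Psi(b)^2}{b}+\frac{(\Psi(a+b)-\Psi(b))^2}{a}\ge2 .$$

For tournaments the integral is $k^2/(2k-1)$, which is below 2 for $k\le3$. For $k\ge4$ take $a=0.4$ and $b=0.08$. Then $\Psi(b)>0.2836>\sqrt b$ and $\Psi(a+b)>0.926>\sqrt a+\sqrt b$.

For truncation the integral is $1/\tau$. When $\tau<\frac12$, take $a=b=\tau/2$.

For the roulette wheel with $r\le2$, the least root is $b=1$, so (1) is impossible. For $r>2$ the least root is $v^2$, where $v=1/(r-1)$. With $a=u^2$, the second inequality in (1) reduces to $u(1-u)\ge v+v^2$. This requires $v+v^2\le\frac14$, that is, $r\ge3+2\sqrt2$. $\square$

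The quantity $\int\Psi'^2-1$ is the variance of the selection weight, which is Crow's index of the opportunity for selection [3].

### 2.4 Pedigrees

We use the representation of repeated crossover by a binary tree of ancestors [16], now with selection at every node.

Fix a starting generation $t$. We define a law $\mathcal P_j$ on tuples consisting of $2^j$ ancestors and one descendant $x$. Under $\mathcal P_0$, both are the same sample from $\pi_t$. To sample from $\mathcal P_{j+1}$, draw two independent tuples from $w_{t+j}(x)\mathcal P_j$, concatenate their lists of ancestors, and produce a child of their two descendants. Under $\mathcal P_j$ the descendant has law $\pi_{t+j}$.

Let $\mathcal Q_j$ be defined in the same way with all weights equal to 1. Write $\bar X$ for the average of the ancestors.

**Lemma 3** *Let $N=2^L$. Then $\mathcal P_L\le K^{2N}\mathcal Q_L$. Under $\mathcal Q_L$ the ancestors are independent samples from $\pi_t$. Given them, the bits of $x$ are independent with mean vector $v+\Gamma\bar X$, where $v$ is a fixed vector and $\Gamma=\gamma_t\cdots\gamma_{t+L-1}\in[0,1]$.*

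**Proof.** If $\mathcal P_j\le K^{e}\mathcal Q_j$, then $\mathcal P_{j+1}\le K^{2e+2}\mathcal Q_{j+1}$. Hence the exponent $2^{L+1}-2$ suffices. The rest follows by induction: the child of independent samples from two product distributions again has a product distribution. $\square$

## 3 Staying near equilibrium

### 3.1 Sketch of proof

We first show that every linear statistic $\ell\cdot x$ with $|\ell|=1$ has bounded spread. On a large scale, crossover simply averages the values of the parents. The spread can then persist only if both ends of the range reproduce themselves, and this leads to (1).

Next we bound polynomials of every degree. Crossover damps degree $r$ by a factor exponential in $r$, while selection costs a factor independent of $r$.

Finally we go back a number of generations that does not depend on $n$. The polynomial bounds show that crossover alone would bring that earlier population within bounded divergence of equilibrium. By Lemma 3, selection adds only a constant.

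The result is the following theorem, in which $D_t$ and $\mu_t$ are the moments and the equilibrium population of $\pi_t$.

**Theorem 4** *Suppose that $\Psi$ does not split. There is a constant $C$, depending only on $\Psi$, such that the following hold in every $\Psi$-run for all $t\ge C\ln n$. If $\pi_0$ is a product distribution, they hold for all $t\ge0$.*

*(a) For every $r\ge1$, $\ \sum_{|S|=r}D_t(S)^2\le C^r$.*

*(b) Let $\delta\in[\frac1n,\frac12]$, and let $I$ be the set of positions whose frequencies at time $t$ lie in $[\delta,1-\delta]$. Then*
$$R\big((\pi_t)_I\,\|\,(\mu_t)_I\big)\le C\delta^{-1}\ln^2(1/\delta).$$

*(c) Over all $n$ positions, $KL(\pi_t\|\mu_t)\le C\sqrt n\,\ln^{3/2}n$. Moreover, $\pi_t$ and $\mu_t$ can be coupled with expected Hamming distance at most $C\sqrt n\,\ln^{3/2}n$.*

A product distribution is unchanged by a generation with $w\equiv1$ and no mutation. A run that starts from one can therefore be extended backwards indefinitely. So it suffices to treat $t\ge C\ln n$. Throughout this section $\Psi$ does not split, and constants depend only on $\Psi$.

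We use two standard inequalities.

**Theorem (Hoeffding [7]).** If $x$ has independent coordinates in $[0,1]$, then $Ee^{\ell\cdot(x-Ex)}\le e^{|\ell|^2/8}$ for every vector $\ell$.

**Theorem (Bonami; see [15, Chapter 9]).** If $F$ is a polynomial of degree at most $r$ in independent uniform signs and $q\ge2$, then $\|F\|_q\le(q-1)^{r/2}\|F\|_2$.

### 3.2 Proof of theorem: linear statistics

**Lemma 5** *For every $\epsilon>0$ there are $T_1$ and $\eta\in(0,1)$ with the following property. Suppose that nonnegative numbers $u_j,v_j$ satisfy, for $0\le j<T_1$,*

$$u_{j+1}\le\Psi(u_j^2)+\eta,\qquad v_{j+1}\le\Psi(v_j^2)+\eta,\qquad u_{j+1}+v_{j+1}\le\Psi(u_j^2+v_j^2)+\eta. \tag{3}$$

*Then $\min(u_j,v_j)\le\epsilon$ for some $j\le T_1$.*

**Proof.** Otherwise there are counterexamples with $T_1\to\infty$ and $\eta\to0$. Their terms with $j\ge1$ lie in $[\epsilon,2]$. A diagonal subsequence yields infinite sequences that are bounded below by $\epsilon$ and satisfy (3) with $\eta=0$.

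Let $v=\liminf\min(u_j,v_j)$ and $s=\limsup(u_j+v_j)$. Then $s\ge2v>0$. The first two inequalities give $v\le\Psi(v^2)$. Since $\limsup(u_j^2+v_j^2)\le v^2+(s-v)^2$, the third gives $s\le\Psi(v^2+(s-v)^2)$. So (1) holds with $b=v^2$ and $a=(s-v)^2$, a contradiction. $\square$

An *averaging chain* is a sequence of real random variables $Z_0,Z_1,\dots$, each with finitely many values, such that $Z_{j+1}$ is distributed as the mean of two independent copies of a reweighted version of $Z_j$. Writing $E^*$ for expectation after reweighting, we require $E^*G\le\Psi(EG)$ for every $[0,1]$-valued function $G$ of $Z_j$. By scaling, $E^*G\le K\,EG$ for every $G\ge0$.

**Lemma 6** *There are constants $A\ge1$, $T$ and $\theta<1$ such that, in every averaging chain with $Ee^{A|Z_0|}\le e^A$, some $c$ satisfies $Ee^{A|Z_T-c|/\theta}\le e^A$.*

**Proof.** We choose the constants in this order.

- Take $T_1$ and $\eta$ from Lemma 5 with $\epsilon=1/(K\sqrt e)$.
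- Take $\Lambda\ge1$ with $Ke^{-\Lambda}\le\eta/2$, and put $\beta=1/(2^{T_1}\Lambda)$ and $\theta=1-\beta/4$.
- Take $A$ with $A\beta\ge4K^3/\eta$ and $A\beta\ge4\ln(2K^4)$.
- Take $T\ge\max(T_1,1)$ with $2^T\Lambda\ge2A$.

For real $\lambda$ put $M_j(\lambda)=K^2Ee^{\lambda Z_j}$. Since $Ee^{2\lambda Z_{j+1}}=(E^*e^{\lambda Z_j})^2$, we have

$$M_{j+1}(2\lambda)\le M_j(\lambda)^2. \tag{4}$$

Iterating (4) from $\lambda=\pm A$ and applying Jensen's inequality gives

$$Ee^{\pm\lambda Z_j}\le(K^2e^A)^{\lambda/A}\qquad\text{for }0<\lambda\le2^jA. \tag{5}$$

In particular $Ee^{A(|Z_j|-1)}\le2K^2$ for all $j$.

*One end of the range dies out.* For $j\le T_1$ put $\lambda_j=2^j\Lambda$, so that $\lambda_j\le1/\beta\le A$. Define

$$g_j=e^{\lambda_j(Z_j-1)},\qquad h_j=e^{-\lambda_j(Z_j+1)},\qquad u_j=\sqrt{Eg_j},\qquad v_j=\sqrt{Eh_j}.$$

Then $u_{j+1}=E^*g_j$ and $v_{j+1}=E^*h_j$. Pointwise, $g_j+h_j\le1+r_j$, where

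$$r_j=\big(e^{\lambda_j(|Z_j|-1)}-1\big)_++e^{-\Lambda}.$$

Convexity gives $e^{\lambda_jy}-1\le(\lambda_j/A)e^{Ay}$ for $y\ge0$. Hence

$$K\,Er_j\le\frac{2K^3}{A\beta}+Ke^{-\Lambda}\le\eta .$$

Each $G\in\{g_j,\,h_j,\,g_j+h_j\}$ is at most $\min(G,1)+r_j$, so $E^*G\le\Psi(EG)+\eta$. These three inequalities are (3). By Lemma 5, after replacing every $Z_j$ by $-Z_j$ if necessary, some $j\le T_1$ has $u_j\le\epsilon$. Equivalently, $M_j(\lambda_j)\le e^{\lambda_j-1}$.

*The range shrinks.* By (4), and since $1/\lambda_j\ge\beta$, we have $M_T(2^T\Lambda)\le\exp(2^T\Lambda(1-\beta))$. Let $\lambda=A/\theta\le2A$. Jensen's inequality gives $Ee^{\lambda Z_T}\le e^{\lambda(1-\beta)}$, and (5) gives $Ee^{-\lambda Z_T}\le K^4e^{\lambda}$. With $c=-\beta/2$,

$$Ee^{\lambda|Z_T-c|}\le2K^4e^{\lambda(1-\beta/2)}\le2K^4e^{A-A\beta/4}\le e^A. \qquad\square$$

Fix an even integer $q\ge2$ with $K^{1/q}\le\frac32$.

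**Lemma 7** *There is a constant $C$ such that, for $t\ge C\ln n$ and $x\sim\pi_t$, every unit vector $\ell$ satisfies $\|\ell\cdot(x-p_t)\|_q\le C$.*

**Proof.** For a random variable $Z$ let

$$[Z]=\inf\{W>0:\ Ee^{A|Z-c|/W}\le e^A\text{ for some }c\}.$$

By convexity of the exponential this is a seminorm, and it vanishes on constants. Let $W_t=[\ell\cdot x]$ for $x\sim\pi_t$. Clearly $W_0\le\sqrt n$.

Start a pedigree at time $t$, and let $Z_j=\ell\cdot\bar X$ under $\mathcal P_j$. This is an averaging chain, because (2) gives

$$E[w(x)G]=E\big[w(x)\,E(G\mid x)\big]\le\Psi(EG)$$

for every $[0,1]$-valued $G$. By Lemma 6 and rescaling, $[Z_T]\le\theta W_t$.

Take $v$ and $\Gamma$ from Lemma 3 with $L=T$, and put $\xi=\ell\cdot(x-v-\Gamma\bar X)$. Hoeffding's inequality gives $Ee^{|\xi|}\le2e^{1/8}$ under $\mathcal Q_T$. Under $\mathcal P_T$ this expectation is at most $K^{2^{T+1}}$ times larger. By Jensen's inequality, $[\xi]$ is therefore at most a constant $C_1$.

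Since $\ell\cdot x=\ell\cdot v+\Gamma Z_T+\xi$, we obtain

$$W_{t+T}\le\theta W_t+C_1 .$$

Also $W_t\le\sqrt n$ at all times. Thus $W_t$ is bounded by a constant after $O(\log n)$ generations. A bounded exponential moment about some center bounds the $q$-th moment about the mean. $\square$

Let $\Delta_t=E_{\pi_t}[w_t(x)(x-p_t)]$ be the shift in the mean caused by selection. Since $w_t\le K$, Lemma 7 provides a constant $c\ge\sqrt q$ with

$$|\Delta_t|\le c\qquad\text{for } t\ge C\ln n. \tag{6}$$

### 3.3 Proof of theorem: polynomials of every degree

For a random vector $X\in\mathbb R^n$ define

$$\nu_r(X)=\sup\Big\{\Big\|\sum_{|S|=r}a_SX^S\Big\|_q:\ \sum_Sa_S^2\le1\Big\}.$$

Thus $\nu_0=1$, and $\nu_r=0$ for $r>n$.

**Lemma 8** *Let $X$ be a function of a random element $\omega$. Suppose that, conditionally on each value of $\omega$, we have $\nu_j(Y)\le y_j$ for all $j$. Then*

$$\nu_r(X+Y)\le\sum_{j=0}^r\binom rj^{1/2}y_j\,\nu_{r-j}(X).$$

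**Proof.** Let $\sum a_S^2\le1$, and expand

$$\sum_{|S|=r}a_S(X+Y)^S=\sum_{j=0}^r\sum_{|U|=j}Y^UF_U(X),\qquad F_U(X)=\sum_{|V|=r-j,\ V\cap U=\emptyset}a_{U\cup V}X^V .$$

Conditioning on $\omega$ shows that the $j$-th term has $q$-norm at most $y_j\|(\sum_UF_U^2)^{1/2}\|_q$. By the triangle inequality in $L^{q/2}$,

$$\Big\|\Big(\sum_UF_U^2\Big)^{1/2}\Big\|_q^2\le\sum_U\|F_U\|_q^2\le\nu_{r-j}(X)^2\sum_{U,V}a_{U\cup V}^2\le\binom rj\nu_{r-j}(X)^2. \qquad\square$$

Put $B_r(t)=\nu_r(x-p_t)$ for $x\sim\pi_t$. By Cauchy–Schwarz, $B_r(t)\le n^{r/2}$ at all times.

**Lemma 9** *There are a constant $M\ge1$ and a time $t_0=O(\log n)$ such that $B_r(t)\le M^r$ for all $r$ and all $t\ge t_0$.*

**Proof.** Consider only times at which Lemma 7 and (6) apply. If $x$ is the child of the selected parents $y$ and $z$, then

$$x-p_{t+1}=\tfrac{\gamma_t}2(y-p_t)+\tfrac{\gamma_t}2(z-p_t)-\gamma_t\Delta_t+\xi,\qquad \xi=x-E[x\mid y,z].$$

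We bound each summand.

- Since $w_t\le K$, we have $\nu_i(y-p_t)\le\tilde B_i$, where $\tilde B_0=1$ and $\tilde B_i=\frac32B_i(t)$ for $i\ge1$. The same holds for $z$.
- The constant vector satisfies $\nu_i(-\gamma_t\Delta_t)\le|\Delta_t|^i\le c^i$.
- Given $y$ and $z$, the coordinates of $\xi$ are independent, centered and in $[-1,1]$. So $\xi=E[\varepsilon\mid\xi]$ for a vector $\varepsilon$ of uniform signs that are conditionally independent given $\xi$. Multilinearity, Jensen's inequality and Bonami's theorem give $\nu_i(\xi)\le c^i$, conditionally on $y$ and $z$.

Three applications of Lemma 8 now yield

$$B_r(t+1)\le\sum_{i+j+k+l=r}\binom{r}{i,j,k,l}^{1/2}2^{-i-j}\,\tilde B_i\tilde B_j\,c^{k+l}. \tag{7}$$

*Small degrees.* For $r\ge2$, the two terms with $i=r$ or $j=r$ contribute at most $\frac34B_r(t)$. The others involve only lower degrees. So once $B_1,\dots,B_{r-1}$ are bounded by constants, $B_r$ is bounded by a constant after $O(r\log n)$ further generations. Lemma 7 starts this induction.

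*Large degrees.* Suppose that $B_i(t)\le H^i$ for all $i$, where $H\ge4c$. The sum (7) has at most $(r+1)^3$ terms. Cauchy–Schwarz and the multinomial theorem give

$$B_r(t+1)\le\tfrac94(r+1)^{3/2}\Big(\tfrac{H^2}2+2c^2\Big)^{r/2}\le\tfrac94(r+1)^{3/2}\big(\tfrac58\big)^{r/2}H^r .$$

This is at most $(0.9H)^r$ for all $r\ge r_0$, where $r_0$ is an absolute constant.

Choose $M\ge4c$ and $t_1=O(\log n)$ so that $B_r(t)\le M^r$ for $r<r_0$ and $t\ge t_1$. Put $H_t=\max(M,\max_{r\ge1}B_r(t)^{1/r})$. For $t\ge t_1$ we then have $H_{t+1}\le\max(M,0.9H_t)$. Since $H_{t_1}\le\max(M,\sqrt n)$, we reach $H_t=M$ in $O(\log n)$ further generations. $\square$

Part (a) of Theorem 4 follows, because

$$\Big(\sum_{|S|=r}D_t(S)^2\Big)^{1/2}=\sup_{\sum a_S^2\le1}E\sum_{|S|=r}a_S(x-p_t)^S\le B_r(t).$$

### 3.4 Proof of theorem: the distance to equilibrium

For a random vector $X$ define

$$\alpha_r(X)=\Big(\frac1{r!}\sum_{|S|=r}(EX^S)^2\Big)^{1/2},\qquad \alpha_X(u)=\sum_{r\ge0}\alpha_r(X)u^r\quad(u\ge0).$$

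**Lemma 10** *If $X$ and $Y$ are independent, then $\alpha_{X+Y}(u)\le\alpha_X(u)\alpha_Y(u)$. A constant vector $d$ has $\alpha_d(u)\le e^{|d|u}$. For $t\ge t_0$ and $x\sim\pi_t$, we have $\alpha_{x-p_t}(u)\le e^{2M^2u^2}$.*

**Proof.** We have $E(X+Y)^S=\sum_{U\subseteq S}EX^U\,EY^{S\setminus U}$. Consider the part of this sum with $|U|=j$, as a vector indexed by the sets $S$ of size $r$. By Cauchy–Schwarz, its Euclidean norm is at most

$$\binom rj^{1/2}\sqrt{j!\,(r-j)!}\;\alpha_j(X)\alpha_{r-j}(Y)=\sqrt{r!}\;\alpha_j(X)\alpha_{r-j}(Y).$$

Summing over $j$ gives the first assertion. The second follows from $\sum_{|S|=r}(d^S)^2\le|d|^{2r}/r!$.

For the third, $\alpha_1=0$, and $\alpha_r\le M^r/\sqrt{r!}$ by Lemma 9. Put $s=2M^2u^2$. Cauchy–Schwarz gives

$$\sum_{r\ge2}\frac{(Mu)^r}{\sqrt{r!}}\le\Big(\sum_{r\ge2}2^{-r}\Big)^{1/2}(e^s-1-s)^{1/2}\le e^s-1,$$

where we used $e^s-1-s\le(e^s-1)^2$. $\square$

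**Proof of Theorem 4(b).** Put $\sigma^2=\delta/2$, so that $p_{t,i}(1-p_{t,i})\ge\sigma^2$ for $i\in I$. Let $N=2^L$ be the least power of two with $N\ge32M^2/\sigma^2$. Then $L=O(\ln(1/\delta))=O(\log n)$, so we may assume that $t-L\ge t_0$.

Start a pedigree at time $t-L$, and let $\rho$ be the law of the descendant under $\mathcal Q_L$. Lemma 3 gives $\pi_t\le K^{2N}\rho$.

Let $d=E_\rho x-p_t$. In generation $s$, the difference between the means without and with selection changes from $d_s$ to $\gamma_s(d_s-\Delta_s)$. Hence $|d|\le cL$ by (6).

The bits are independent given the ancestors. Therefore

$$E_\rho(x-p_t)^S=EY^S,\qquad\text{where } Y=\Gamma(\bar X-p_{t-L})+d .$$

The vector $Y$ is a sum of $N$ independent scaled samples and a constant. By Lemma 10,

$$\alpha_Y(u)\le\exp\big(2M^2u^2/N+|d|u\big).$$

For $r\ge1$ we use $\alpha_r(Y)\le u^{-r}\alpha_Y(u)$ with $u=2\sqrt r/\sigma$:

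$$\frac{r!\,\alpha_r(Y)^2}{\sigma^{2r}}\le4^{-r}\exp\Big(\frac{16M^2r}{N\sigma^2}+\frac{4|d|\sqrt r}\sigma\Big)\le\Big(\frac e4\Big)^re^{8|d|^2/\sigma^2}.$$

The last step uses the choice of $N$ and the inequality $4|d|\sqrt r/\sigma\le r/2+8|d|^2/\sigma^2$. The final bound also holds for $r=0$.

After normalization, the functions $(x-p_t)^S$ with $S\subseteq I$ form an orthonormal basis under $(\mu_t)_I$. By Parseval's identity,

$$\sum_x\frac{\rho_I(x)^2}{(\mu_t)_I(x)}=\sum_{S\subseteq I}\frac{(EY^S)^2}{\prod_{i\in S}p_{t,i}(1-p_{t,i})}\le\sum_{r\ge0}\frac{r!\,\alpha_r(Y)^2}{\sigma^{2r}}\le4e^{8|d|^2/\sigma^2}.$$

Replacing $\rho$ by $\pi_t$ costs a factor of at most $K^{4N}$. Thus

$$R\big((\pi_t)_I\|(\mu_t)_I\big)\le4N\ln K+\ln4+\frac{16c^2L^2}{\delta}=O\big(\delta^{-1}\ln^2(1/\delta)\big). \qquad\square$$

**Proof of Theorem 4(c).** We drop the subscript $t$ and may assume that $n$ is large. Complement and reorder the bits so that $\frac12\ge p_1\ge\dots\ge p_n$.

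Let $\tilde p_i=\Pr_\pi[x_i=1\mid x_1,\dots,x_{i-1}]$. Let $e_i$ be the expected relative entropy of a $\tilde p_i$-coin with respect to a $p_i$-coin. By the chain rule, $e_1+\dots+e_j$ is the relative entropy of $\pi$ with respect to $\mu$ on the first $j$ bits. So (b) gives

$$\sum_{i:\,p_i\ge\delta}e_i\le C\delta^{-1}\ln^2(1/\delta). \tag{8}$$

If $p_i<\delta$, then $e_i$ is at most the entropy of $x_i$, which is at most $\delta\ln(e/\delta)$. Taking $\delta=\sqrt{(\ln n)/n}$ proves the bound on $KL(\pi\|\mu)$.

For the second assertion we use Marton's sequential coupling [10]. Take independent uniform variables $U_i\in[0,1]$. Set $x_i=1$ when $U_i<\tilde p_i$, and $x_i'=1$ when $U_i<p_i$. Then $x\sim\pi$ and $x'\sim\mu$, and they differ in position $i$ with probability $E|\tilde p_i-p_i|$.

Relative entropy dominates squared Hellinger distance, so $E(\sqrt{\tilde p_i}-\sqrt{p_i})^2\le e_i$. Also $E(\sqrt{\tilde p_i}+\sqrt{p_i})^2\le4p_i$. Hence

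$$E|\tilde p_i-p_i|\le2\sqrt{p_ie_i}.$$

Let $J=\lfloor\log_2\sqrt n\rfloor$. For $1\le j\le J$, let $n_j$ count the positions with $2^{-j-1}<p_i\le2^{-j}$. By (8) and Cauchy–Schwarz, these positions contribute $O(j\sqrt{n_j})$ to the expected distance. The sum over $j$ is $O(\sqrt n\,J^{3/2})$. Each remaining position contributes at most $2p_i=O(n^{-1/2})$. This completes the proof of Theorem 4. $\square$

## 4 Split populations and the $MAX_{0s1s}$ problem

Call a population *$c$-split* if it gives mass at least $c$ to each of $\vec0$ and $\vec1$. For constant $c>0$ and large $n$, such a population violates every part of Theorem 4 by the largest possible order:

- The number of ones has variance at least $cn^2/2$. By Cauchy–Schwarz, $\sum_{|S|=2}D(S)^2=\Omega(n^2)$.
- All frequencies lie in $[c,1-c]$, and every product distribution gives $\vec0$ or $\vec1$ mass at most $2^{-n}$. So both divergences are $\Omega(n)$.
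- Under a product distribution the number of ones has standard deviation at most $\sqrt n/2$. So every coupling has expected distance $\Omega(n)$.

**Theorem 11** *Let there be no mutation. Below, $c>0$ and $C$ depend only on $\Psi$.*

*(a) If $\Psi$ splits, then for every $n$ some $\Psi$-run is $c$-split at all times.*

*(b) If $\Psi$ splits strictly, then for all large $n$ this can be achieved by rank selection on a fixed fitness function, from a suitable initial population.*

*(c) If $\Psi(a)^2>2a$ for some $a\in(0,1]$, then rank selection on $MAX_{0s1s}$, started from the uniform population, is $\frac a2$-split for all $t\ge Cn$.*

### 4.1 Proof of theorem: admissible selection

By Claim 1, take $a$ and $b$ with $\Psi(b)=\sqrt b$ and $\Psi(a+b)-\Psi(b)\ge\sqrt a$. Start from any population with $\pi(\vec1)\ge b$ and $\pi(\vec0)\ge a$.

Lay the population along $[0,1]$ so that $[0,b]$ is filled by copies of $\vec1$ and $(b,a+b]$ by copies of $\vec0$. Give each string the average of $\Psi'$ over the positions it occupies. This weight is admissible. It gives $\vec1$ and $\vec0$ at least the shares $\sqrt b$ and $\sqrt a$ of the parents. Their masses in the next generation are thus again at least $b$ and $a$, which proves (a). $\square$

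### 4.2 Proof of theorem: a fixed fitness function

Let $b_*=\inf\{b>0:\Psi(b)>\sqrt b\}$. Then $b_*>0$ and $\Psi(b_*)=\sqrt{b_*}$. Apply Claim 1, with $b'=b_*$, to a strict solution of (1). We obtain $a>b_*$ with $\Psi(a+b_*)>\sqrt a+\sqrt{b_*}$. By continuity we can choose $b_+$ near $b_*$, and then $b_-\in(0,b_+)$, so that

$$\Psi(b_-)^2<b_-,\qquad\Psi(b_+)^2>b_+,\qquad\Psi(a+b_+)-\Psi(b_+)>\sqrt a>\Psi(b_+).$$

Let $f(\vec1)=2$ and $f(\vec0)=1$. Call all other strings *hybrids*, and give them fitness 0. Write $a_t=\pi_t(\vec0)$ and $b_t=\pi_t(\vec1)$. Start with $b_0\in[b_-,b_+]$ and $a_0=1-b_0\ge a$.

The estimates that follow assume that $b_0,\dots,b_t$ all lie in $[b_-,b_+]$. By induction and concavity,

$$a_{t+1}\ge\big(\Psi(a_t+b_t)-\Psi(b_t)\big)^2\ge\big(\Psi(a+b_+)-\Psi(b_+)\big)^2\ge a .$$

Concavity also gives $\Psi(a)\ge\sqrt a$. So the common weight of the hybrids satisfies

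$$\frac{1-\Psi(a_t+b_t)}{1-a_t-b_t}\le\frac{1-\Psi(a)}{1-a}\le\frac1{1+\sqrt a}.$$

*Hybrids rarely recreate $\vec1$.* Let $d(x)$ be the number of zeroes in $x$, and let $s=\Psi(b_t)$. For $u\in[0,1]$ put $\bar u=(1+u)/2$ and

$$F_t(u)=\sum_{x\text{ hybrid}}\pi_t(x)u^{d(x)},\qquad G(u)=\sum_{x\ne\vec1}w_t(x)\pi_t(x)u^{d(x)} .$$

Then $G(u)\le1-s$ and $G(u)\le F_t(u)/(1+\sqrt a)+u^n$.

Checking one position at a time and using $u\le\bar u^2$, the child $x$ of $y$ and $z$ satisfies $E[u^{d(x)}\mid y,z]\le\bar u^{\,d(y)+d(z)}$. Hence $b_{t+1}+F_{t+1}(u)\le(s+G(\bar u))^2$, and so

$$(b_{t+1}-s^2)+F_{t+1}(u)\le(1+s)\,G(\bar u)\le\vartheta F_t(\bar u)+2\bar u^{\,n},\qquad \vartheta=\frac{1+\Psi(b_+)}{1+\sqrt a}<1 .$$

Both terms on the left are nonnegative, and $F_0=0$. Iterating from $u=0$ gives

$$\Psi(b_t)^2\le b_{t+1}\le\Psi(b_t)^2+\epsilon_n,\qquad\epsilon_n=2\sum_{j\ge1}\vartheta^{j-1}(1-2^{-j})^n .$$

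By dominated convergence, $\epsilon_n\to0$.

*Choosing $b_0$.* Take $n$ with $\epsilon_n<b_--\Psi(b_-)^2$. Before the sequence leaves $[b_-,b_+]$, the equality $b_t=b_+$ then forces $b_{t+1}>b_+$, and $b_t=b_-$ forces $b_{t+1}<b_-$.

Suppose that the first exit is upward, at time $t$. Then $b_0,\dots,b_t$ all exceed $b_-$, and $b_t>b_+$. These conditions persist under small changes of $b_0$, and they imply an upward first exit. So the starting values with an upward first exit form a relatively open subset of $[b_-,b_+]$, which contains $b_+$. Likewise, those with a downward first exit form a relatively open subset containing $b_-$.

The two sets are disjoint and the interval is connected, so some $b_0$ belongs to neither. For this choice, $a_t\ge a$ and $b_t\ge b_-$ forever. This proves (b). $\square$

### 4.3 Proof of theorem: $MAX_{0s1s}$

Write $\Psi(a)^2=2ae^\eta$ with $\eta>0$, and let $o(x)$ be the number of ones in $x$. Every $\pi_t$ is invariant under permutations of the bits and under complementation.

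Let $\kappa_t$ be the product distribution with all frequencies equal to $r_t=\min(1,\frac12+\frac{t\eta}{2n})$. We show by induction that

$$\pi_t(o\ge j)\ge\tfrac a2\,\kappa_t(o\ge j)\qquad\text{for all } j. \tag{9}$$

This is clear for $t=0$. Put $s=\Psi(a)/2$.

For $j>n/2$, the set $\{o\ge j\}\cup\{o\le n-j\}$ consists of the fittest strings. By symmetry, a selected parent therefore has $o\ge j$ with probability $\frac12\Psi(2\pi_t(o\ge j))$. By (9) and concavity, this is at least $s\,\kappa_t(o\ge j)$. For $j\le n/2$ the same lower bound holds, since the probability is then at least $\frac12$.

By permutation invariance, a selected parent can thus be coupled to dominate, bit by bit, a string drawn from $\kappa_t$ with probability $s$ and equal to $\vec0$ otherwise. Uniform crossover preserves this domination and maps $\kappa_t$ to itself. Consequently

$$\pi_{t+1}(o\ge j)\ge s^2\kappa_t(o\ge j)=\tfrac a2\,e^\eta\,\kappa_t(o\ge j).$$

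Finally, $\kappa_{t+1}\le(r_{t+1}/r_t)^n\kappa_t\le e^\eta\kappa_t$ pointwise. This completes the induction.

For $t\ge n/\eta$ we have $r_t=1$, and (9) reads $\pi_t(\vec1)\ge a/2$. The same bound holds for $\vec0$ by symmetry. $\square$

**Remarks.** For tournaments with $k\ge5$ we may take $a=0.3$ and $\eta>0.14$. After $8n$ generations, each optimum of $MAX_{0s1s}$ then holds at least 15% of the population. For truncation with $\tau<\frac12$ we may take $a=\tau$.

## 5 Finite populations

Consider a GA with $P$ individuals, a fixed fitness function and a fixed mutation rate. Initially the individuals are independent and uniform. Each child is produced independently, from two parents chosen by $k$-ary tournaments with replacement. Let $\hat\pi_t$ be the empirical distribution of generation $t$.

The burn-in in Theorem 4 is only logarithmic, and it applies from every initial population. This lets us use a sampling argument in the spirit of [16], with no accumulation of error over time.

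**Theorem (McDiarmid [11]).** Suppose that changing any one of $P$ independent variables changes a function of them by at most $h$. Then the function deviates from its mean by more than $\eta$ with probability at most $2e^{-2\eta^2/(Ph^2)}$.

**Theorem 12** *There is an absolute constant $C$ such that the following holds for $k\in\{2,3\}$, $P\ge n^C$ and every $t\ge0$. There is a random population $\pi^*$ that satisfies conclusions (a)–(c) of Theorem 4, and such that each fixed $F:\{0,1\}^n\to[0,1]$ has*

$$\Pr\big[\,|E_{\hat\pi_t}F-E_{\pi^*}F|>n^{-2}\,\big]\le e^{-n^2}.$$

*In particular, with probability at least $1-n^2e^{-n^2}$, the squared covariances of all pairs of bits in generation $t$ sum to at most $C$.*

**Proof.** Let $\mathcal G$ be the map performing one infinite-population generation, and let $L=O(\log n)$ be an integer at least the burn-in of Theorem 4. Put $\pi^*=\mathcal G^L(\hat\pi_{t-L})$ if $t\ge L$. Otherwise let $\pi^*$ be $\mathcal G^t$ applied to the uniform distribution. Theorem 4 applies in both cases.

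Let $Q=(2k)^L$, which is polynomial in $n$. For $j\le L$, the quantity $\Phi_j(\pi)=E_{\mathcal G^j(\pi)}F$ is the expectation of a $[0,1]$-valued function of at most $Q$ independent samples from $\pi$.

Let $\hat\pi$ be the empirical distribution of $P$ independent samples from $\pi$. Then $|E\Phi_j(\hat\pi)-\Phi_j(\pi)|\le Q^2/P$, since this bounds the probability of drawing some individual twice. Changing one individual changes $\Phi_j(\hat\pi)$ by at most $Q/P$. Hence

$$|\Phi_j(\hat\pi)-\Phi_j(\pi)|\le\eta+Q^2/P$$

except with probability $2e^{-2\eta^2P/Q^2}$.

Given $\hat\pi_s$, the next generation is an empirical distribution drawn from $\mathcal G(\hat\pi_s)$. For $t\ge L$,

$$E_{\hat\pi_t}F-E_{\pi^*}F=\sum_{j=0}^{L-1}\big[\Phi_j(\hat\pi_{t-j})-\Phi_j(\mathcal G(\hat\pi_{t-j-1}))\big].$$

For $t<L$ there is a similar sum of $t+1$ terms, ending with the initial sample. Taking $\eta=1/(2Ln^2)$ and $C$ large proves the first assertion.

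For the second, apply it to the functions $x_i$ and $x_ix_j$. Each covariance is then within $3n^{-2}$ of its value under $\pi^*$, and Theorem 4(a) finishes the proof. $\square$

By a union bound, the covariance bound holds throughout exponentially many generations with high probability.

## 6 Concluding remarks and open problems

Under uniform crossover and bounded selection, the worst-case structure of an infinite population has only two regimes. The bits with frequencies bounded away from 0 and 1 either share a bounded amount of information or can share $\Omega(n)$ bits of it. Criterion (1) decides which. Binary tournament selection, on which Juels built the EGA, lies in the first regime for every fitness function.

Theorem 4(b) weakens as frequencies approach 0 or 1. We do not know whether the relative entropy over all $n$ bits, which we bound by $O(\sqrt n\log^{3/2}n)$, is in fact polylogarithmic.

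The split populations of section 4 are infinite and rely on an exact balance between their two parts. It would be interesting to find the least tournament size at which a polynomial population can stay split for a superpolynomial time on a fixed function. We also leave open whether $k=4$ can produce a split from the uniform start on a fixed function, and what fixed functions can do when $\Psi$ splits but not strictly.

Finally, our proofs need uniform crossover to be applied to every pair of parents. A lower crossover rate lets whole strings survive, and one-point crossover tends to preserve adjacent bits. Finding the counterpart of (1) for these operators would show when a GA can store building blocks that the EGA cannot.
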